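# The Price of Not Counting: Strongly Consistent Dimension Estimation in Probabilistic PCA without the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Many rules for choosing the number of principal components, including the voting procedure of Deng and Craiu, are *blind*: they use the sample covariance matrix but not the number of observations behind it. We determine the cost of blindness in Gaussian probabilistic PCA with a fixed number $n$ of variables. An integral test gives the number of observations that a strongly consistent blind rule needs in order to find, locally uniformly, a $K$th component with small signal-to-noise ratio $r$. For $K\le n-3$, order $r^{-2}\log^b(1/r)$ suffices if and only if $b>4/\{(n-K-2)(n-K+3)\}$. For $K=n-2$, order $r^{-4}\log^b(1/r)$ suffices if and only if $b>1$. For $K=n-1$ the task is impossible. The lower bounds cover all measurable blind rules, and an explicit rule attains them. In its fine-grid limit, applied to the trace-normalized covariance, the voting procedure needs order $r^{-4}$ observations for $2\le K\le n-2$. If $n-2$ is a candidate and the true dimension lies between $1$ and $n-3$, it almost surely returns $n-2$ infinitely often.

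**Keywords:** Effective dimension; Integral test; Lower bound; Probabilistic principal component analysis; Recurrence; Strong consistency.

## 1 Introduction

Consider $m$ independent features, each measured on $n$ subjects and modelled as

$$y_j=Wl_j+\epsilon_j,\qquad l_j\sim N(0,I_K),\quad \epsilon_j\sim N(0,\sigma^2I_n),$$

with $l_j$ and $\epsilon_j$ independent. This is probabilistic principal component analysis (PPCA) [17], and the rank $K$ of $W$ is the *effective dimension*. Deng and Craiu [7] estimate $K$ by tracing a penalized profile likelihood along a logarithmic grid of tuning parameters and taking a vote. They observe that $m$ only multiplies their criterion, so the estimate depends on the data through the sample covariance matrix alone. We call such a rule *blind*, and we ask how far any blind rule can improve on theirs.

Blind rules are common. Examples include the scree test [5], eigenvalue ratios [1] and the elbow measures compared in [7]. Related rules based on plateaus of a penalty path appear in work on the slope heuristics [2]. Blindness is attractive when the nominal value of $m$ is not trusted, as with correlated genes.

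The existing sharp theory concerns rules that use $m$. Hannan and Quinn [11] identified $\log\log m$ as the critical penalty for strong consistency in autoregression, and Gassiat and van Handel [10] treat general nested models. For PPCA, Zhao, Krishnaiah and Bai [19] proved strong consistency for penalties growing faster than $\log\log m$ and slower than $m$. With known noise variance, Hu and Zhu [13] detect signals of order $(\log\log m/m)^{1/2}$. Drton, McCormack and Windisch [8] recently derived the singular BIC for PPCA. Among lower bounds, Chambaz [6] showed that the overestimation probability of a consistent order estimator cannot decay exponentially. We know of no earlier lower bound on the signal strength that a blind rule can detect.

The closest precedent lies in inverse problems, where Bakushinskii [3] showed that methods ignoring the noise level cannot converge in the worst case. We find that an analogous prohibition holds for $K=n-1$ only. For smaller $K$, blindness has a finite price, which we determine for fixed $n$ and Gaussian data. It is a power of a logarithm when $K\le n-3$, and a squaring of the sample size when $K=n-2$. The mechanism is the rate of escape of a random walk, studied by Dvoretzky and Erdős [9] and, for planar Brownian motion, by Spitzer [16]. Our contribution is to show that this mechanism constrains every blind rule, and that nothing else does.

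Section 2 states the lower bounds and constructs a rule that attains them. Section 3 applies the results to the voting procedure, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Blind Estimation of the Effective Dimension

### 2.1 Notation

Fix $n\ge3$. The symmetric $n\times n$ matrices form a Euclidean space of dimension $N=n(n+1)/2$ under the Frobenius norm. Write $B(X,R)$ for its closed balls and $\mathbb S_+$ for the positive definite matrices. For $S\in\mathbb S_+$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, put

$$s_K(S)=\lambda_{K+1}/\lambda_n-1,\qquad 0\le K\le n-1 .$$

The model with effective dimension $K$ is

$$\mathcal M_K=\{WW^T+\sigma^2I:\ \operatorname{rank}W=K,\ \sigma^2>0\}.$$

For $\Sigma\in\mathcal M_K$ we have $s_K(\Sigma)=0$. If $K\ge1$, the signal-to-noise ratio of the weakest component is $\theta(\Sigma)=s_{K-1}(\Sigma)>0$. The codimension of $\mathcal M_K$ is

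$$q_K=(n-K-1)(n-K+2)/2,$$

so that $q_{n-1}=0$, $q_{n-2}=2$ and $q_{n-3}=5$.

Under $P_\Sigma$, the vectors $y_1,y_2,\dots$ are independent $N(0,\Sigma)$, and $S_m=m^{-1}\sum_{j\le m}y_jy_j^T$ for $m\ge n$. A *blind rule* is a Borel map $\phi:\mathbb S_+\to\{0,\dots,n-1\}$. It is *strongly consistent* at $\Sigma\in\mathcal M_K$ if, $P_\Sigma$-almost surely, $\phi(S_m)=K$ for all large $m$.

A *budget* is a nonincreasing function $M:(0,\infty)\to[1,\infty)$.

**Definition.** A rule $\phi$ *resolves $K\geq 1$ near $\Sigma_0\in\mathbb S_+$ with budget $M$* if $\Sigma_0$ has a neighbourhood $U$ with the following property. For each $\alpha>0$ there is $A<\infty$ such that

$$P_\Sigma\{\phi(S_m)=K\}\ge1-\alpha\quad\text{whenever }\Sigma\in\mathcal M_K\cap U\text{ and }m\ge A\,M(\theta(\Sigma)).$$

Thus a constant multiple of $M(r)$ features suffices to find a $K$th component of strength $r$.

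### 2.2 A Brief Review of Rules That Use $m$

The law of the iterated logarithm, applied to $\Sigma^{-1/2}S_m\Sigma^{-1/2}$, gives a constant $C_n$ such that for every $\Sigma\in\mathcal M_K$, almost surely,

$$s_K(S_m)\le C_n(\log\log m/m)^{1/2}\quad\text{for all large }m .$$

Selecting the smallest $K$ that satisfies this inequality is therefore strongly consistent for every $K\le n-1$. It needs order $r^{-2}\log\log(1/r)$ features as $r\to0$. This standard benchmark is in the spirit of [11, 13, 19].

### 2.3 Motivation for the Integral Test

The following picture is informal. Let $\Sigma_0\in\mathcal M_{K^*}$ with $K^*<K$. A rule with budget $M$ must answer $K$ on much of a tube of width $M(r)^{-1/2}$ around $\mathcal M_K$, at distance $r$ from $\Sigma_0$. A matrix in this tube may come from many features and a weak signal. It may also come from about $r^{-2}$ features drawn under $\Sigma_0$, and a blind rule cannot tell which.

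In the directions transverse to $\mathcal M_K$, the sum $mS_m$ resembles a random walk in $\mathbb R^{q_K}$. Strong consistency requires it to enter only finitely many tubes. The walk is transient when $q_K\ge5$, so slightly thin tubes suffice. It is recurrent when $q_K=2$, and the tubes must then be far thinner. Accordingly, define

$$J_K(M)=\int_0^1\{r^2M(r)\}^{-(q_K-2)/2}\,\frac{dr}{r}\quad(K\le n-3),\qquad J_{n-2}(M)=\int_0^1\frac1{r^4M(r)}\,\frac{dr}{r}.$$

### 2.4 The Lower Bound

**Proposition 1.** *Let $0\le K^*<K\le n-2$ and $\Sigma_0\in\mathcal M_{K^*}$. Suppose that a blind rule $\phi$ resolves $K$ near $\Sigma_0$ with budget $M$.*

*(a) There is $c>0$ such that, for all large $m$,*

$$P_{\Sigma_0}\{\phi(S_m)=K\}\ge c\,\min\{1,\ m/M(m^{-1/2})\}^{q_K/2}.$$

*(b) Suppose that $J_K(M)=\infty$. If $K=n-2$, suppose also that $r^4M(r)$ is monotone near $0$. Then*

$$P_{\Sigma_0}\{\phi(S_m)=K\text{ for infinitely many }m\}=1 .$$

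*Proof.* See Appendix A.2.

**Remark 1.** No invariance or continuity is assumed, and $\phi$ may use eigenvectors. The conclusion holds at the given $\Sigma_0$, so the failure is not confined to a worst case.

For $K=n-1$, no assumption on rates is needed.

**Proposition 2.** *Suppose that $\limsup_mP_\Sigma\{\phi(S_m)=n-1\}>0$ for Lebesgue-almost every $\Sigma\in\mathcal M_{n-1}$. Then $P_\Sigma\{\phi(S_m)=n-1\}=1$ for every $\Sigma\in\mathbb S_+$ and every $m\ge n$.*

*Proof.* See Appendix A.3.

### 2.5 Construction of a Rule That Attains the Bound

Given $1\le L\le n-2$ and budgets $M_1,\dots,M_L$, define

$$\phi^*(S)=\max\big\{1\le K\le L:\ s_{K-1}(S)>0,\ \ s_K(S)^2\,M_K\big(2s_{K-1}(S)\big)\le1\big\},\tag{1}$$

with $\phi^*(S)=0$ if the set is empty. If $K$ is correct, then $s_K^{-2}$ has the order of the sample size. The rule accepts $K$ when this apparent sample size covers the budget for the apparent signal.

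**Proposition 3.** *Suppose that $J_K(M_K)<\infty$ for $1\le K\le L$.*

*(a) The rule $\phi^*$ is strongly consistent on $\mathcal M_0\cup\dots\cup\mathcal M_L$. It resolves each $K\in\{1,\dots,L\}$ with budget $M_K$ near every point of $\mathbb S_+$.*

*(b) If $M_K(r)=\max(1,r^{-\beta})$ for some $K$, then at every $\Sigma\in\mathcal M_{K^*}$ with $K^*<K$,*

$$P_\Sigma\{\phi^*(S_m)=K\}\asymp m^{-(\beta-2)q_K/4}.$$

*Proof.* See Appendix A.4.

Propositions 1(b) and 3(a) together give the integral test.

**Corollary.** *Let $1\le L\le n-2$. If $L=n-2$, assume that $r^4M_L(r)$ is monotone near $0$. A blind rule with the properties in Proposition 3(a) exists if and only if $J_K(M_K)<\infty$ for all $1\le K\le L$.*

**Remark 2.** Since $q_K-2=(n-K-2)(n-K+3)/2$, the test and Proposition 2 give the following boundaries, for $b\ge0$.

| Dimension | Budget as $r\to0$ | Attainable by a strongly consistent blind rule |
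|---|---|---|
| $K\le n-3$ | $r^{-2}\log^b(1/r)$ | if and only if $b>\dfrac{4}{(n-K-2)(n-K+3)}$ |
| $K=n-2$ | $r^{-4}\log^b(1/r)$ | if and only if $b>1$ |
| $K=n-1$ | any | never |

In particular, no strongly consistent blind rule reaches the benchmark of Section 2.2, for any $K$.

**Remark 3.** Proposition 3(b) shows that the exponent in Proposition 1(a) is exact for these power budgets. A blind rule with a polynomial budget cannot make its overestimation probability decay faster than every power of $m$.

## 3 Application to the Voting Estimator

Following [7], rescale $S$ to have trace $n$ and put

$$\hat\sigma_K^2=\frac{\sum_{i>K}\lambda_i}{n-K},\qquad \tilde\sigma_K^2(\delta)=\frac{(n-K)\hat\sigma_K^2}{n-K-\delta K}.$$

Up to an additive constant, their penalized profile log-likelihood is $-\frac m2F_K(\delta)$, where

$$F_K(\delta)=\sum_{i\le K}\log\lambda_i+(n-K-\delta K)\log\tilde\sigma_K^2(\delta)-\delta K .$$

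A value $K\in\{1,\dots,n-1\}$ is *admissible* at $\delta$ if $\delta<(n/K-1)(1-\hat\sigma_K^2)$. It *wins* at $\delta$ if it is the smallest admissible minimizer of $F_K(\delta)$. As the logarithmic grid is refined, the vote for $K$ becomes proportional to

$$v_K=\int_0^n\mathbf 1\{K\text{ wins at }\delta\}\,\frac{d\delta}{\delta}.$$

This logarithmic length is the quantity used in [7] to justify voting. When the eigenvalues are distinct, $n-1$ wins for all small $\delta$, so $v_{n-1}=\infty$ and this candidate must be left out. For $L\le n-2$, let $\phi_L$ be the smallest maximizer of $v_K$ over $1\le K\le L$.

**Proposition 4.** *Let $1\le K^*\le L\le n-2$ and $\Sigma_0\in\mathcal M_{K^*}$.*

*(a) For $K^*\le K\le L$, the rule $\phi_L$ resolves $K$ near $\Sigma_0$ with budget $\max(1,r^{-4})$. If $K>K^*$, every budget $M$ with which it does so satisfies $\liminf_{r\to0}r^4M(r)>0$.*

*(b) For $K^*<K\le L$, we have $P_{\Sigma_0}\{\phi_L(S_m)=K\}\asymp m^{-q_K/2}$.*

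*(c) If $L=n-2$ and $K^*\le n-3$, then $P_{\Sigma_0}$-almost surely $\phi_L(S_m)=n-2$ for infinitely many $m$.*

*(d) If $L\le n-3$, then $\phi_L$ is strongly consistent at $\Sigma_0$.*

*Proof.* See Appendix A.5.

**Remark 4.** This settles how far voting can be improved among strongly consistent blind rules. For $2\le K\le n-3$, its budget $r^{-4}$ can be lowered to $r^{-2}$ times the logarithmic power in Remark 2, and no further. For $K=n-2$, its budget is already too small to be compatible with strong consistency, whatever penalty or voting scheme is used.

**Remark 5.** Removing the single candidate $n-2$ restores strong consistency. For $K^*\le n-4$, it also lowers the overestimation probability from order $m^{-1}$ to order $m^{-5/2}$.

## 4 Discussion

A blind rule can infer the sample size only from the dispersion of the eigenvalues that it attributes to noise. Our results measure how well this works. With many noise eigenvalues the logarithmic exponent is small, and little is lost. With two, near-coincidences are frequent enough to square the number of features required. With one, there is no dispersion to observe.

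The analysis assumes independent Gaussian features and fixed $n$. The constants depend on $n$, and rule (1) has not been tuned for finite samples. At $K=n-2$, the necessity of the integral test is proved only under the stated monotonicity condition.

Propositions 1 and 2 apply to any function of $S_m$, including a vote on a finite grid or on the correlation matrix. Proposition 4 concerns only the fine-grid limit with trace normalization. The software version of the method uses a finite grid and standardizes each subject, and we do not determine its budget. A version of the integral test in which $n$ grows with $m$ remains open.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on the sample size or on the scale $r$. We write $t$ as well as $m$ for sample sizes, and we put $t_0=2n+2$ and $r_j=2^{-j}$. When $K$ is fixed, $q=q_K$. The $\sigma$-field $\mathcal F_t$ is generated by $y_1,\dots,y_t$.

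### A.1 Two Estimates for Wishart Matrices

**Lemma 1.** *Let $\mathcal C\subset\mathbb S_+$ be compact. There are $a,C>0$ such that, for $\Sigma\in\mathcal C$ and $t\ge t_0$, the density $f_t$ of $S_t$ satisfies*

$$f_t(S)\le Ct^{N/2}\exp(-a\sqrt t\,\|S-\Sigma\|).$$

*For each $R$ there is $c_R>0$ such that $f_t\ge c_Rt^{N/2}$ on $B(\Sigma,R/\sqrt t)$ for all large $t$.*

*Proof.* The linear substitution $S\mapsto\Sigma^{-1/2}S\Sigma^{-1/2}$ reduces the claim to $\Sigma=I$. The Wishart density [15, Theorem 3.2.1] then gives

$$f_t(S)=\frac{(t/2)^{tn/2}}{\Gamma_n(t/2)}\det(S)^{(t-n-1)/2}e^{-t\operatorname{tr}S/2},$$

and Stirling's formula gives $f_t(I)\asymp t^{N/2}$. With $\psi(x)=x-1-\log x$,

$$\log\frac{f_t(S)}{f_t(I)}=-\sum_{i=1}^n\Big\{\frac{t-n-1}2\,\psi(\lambda_i)+\frac{n+1}2(\lambda_i-1)\Big\}.$$

For $z=|x-1|$ we have $\psi(x)\ge\frac14\min(z,z^2)$ and $t\min(z,z^2)\ge\sqrt t\,z-1$. Since $t-n-1\ge t/2$ and $\lambda_i>0$, the right side is at most $C-\sqrt t\,\|S-I\|/16$. The lower bound follows from $\psi(x)\le(x-1)^2$ for $x\ge1/2$. ∎

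In particular, the probability that $S_t$ lies outside a fixed neighbourhood of $\Sigma$ decays faster than any power of $t$.

For $1\le K\le n-2$, let $\mathcal V_K$ be the cone of symmetric matrices $\tau I+P$ with $\tau\in\mathbb R$ and $\operatorname{rank}P\le K$. It contains $\mathcal M_K$. Let $\mathcal V_K^\varepsilon$ be its closed $\varepsilon$-neighbourhood. On compact subsets of $\mathbb S_+$, each $s_k$ is Lipschitz by Weyl's inequality, and

$$\operatorname{dist}(S,\mathcal V_K)\le Cs_K(S),\tag{2}$$

as one sees by replacing the last $n-K$ eigenvalues with $\lambda_n$.

We use the following theorem of Basu and Lerario [4, Theorem 1.1]; an earlier bound of the same shape is due to Wongkew [18]. Let $Z\subset\mathbb R^N$ be a real algebraic set of dimension at most $N-q$, defined by polynomials of degree at most $d$. Then the fraction of any ball of radius $R$ that lies within distance $\varepsilon$ of $Z$ is at most

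$$4(4Nd\varepsilon/R)^q\{1+(4d+1)\varepsilon/R\}^{N-q}.$$

**Lemma 2.** *Let $1\le K\le n-2$ and let $\mathcal C\subset\mathbb S_+$ be compact. Uniformly in symmetric matrices $X,H$, in $R,\varepsilon>0$, in $u\ge t_0$ and in $\Sigma\in\mathcal C$,*

$$\operatorname{vol}\{\mathcal V_K^\varepsilon\cap B(X,R)\}\le C\varepsilon^qR^{N-q},\tag{3}$$

$$P_\Sigma(H+uS_u\in\mathcal V_K^\varepsilon)\le C(\varepsilon/\sqrt u)^q.\tag{4}$$

*Proof.* A symmetric matrix lies in $\mathcal V_K$ exactly when its characteristic polynomial $\chi$ has a root of multiplicity at least $n-K$. Equivalently,

$$\prod_{i=1}^n\ \sum_{l=1}^{n-K-1}z_l\,\chi^{(l)}(\lambda_i)$$

vanishes identically in $z$. The coefficients of this polynomial in $z$ are symmetric in the eigenvalues, so they are polynomials in the matrix entries. Hence $\mathcal V_K$ is algebraic. Its dimension is at most $1+nK-K(K-1)/2=N-q$. The cited theorem gives (3) for $\varepsilon\le R$, and (3) is trivial for $\varepsilon>R$.

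By Lemma 1, the density of $H+uS_u$ at $X$ is at most $Cu^{-N/2}\exp(-a\|X-X_0\|/\sqrt u)$, where $X_0=H+u\Sigma$. Applying (3) to the balls $B(X_0,i\sqrt u)$ bounds the probability in (4) by

$$C\sum_{i\ge1}e^{-a(i-1)}u^{-N/2}\varepsilon^q(i\sqrt u)^{N-q}\le C(\varepsilon/\sqrt u)^q.\qquad∎$$

### A.2 Proof of Proposition 1

We first show that $\phi$ must answer $K$ on a set that fills a fixed proportion of a tube. We then show that $S_t$ visits these sets. The second step is a second-moment argument of the kind used by Kochen and Stone [14].

**Lemma 3.** *Under the assumptions of Proposition 1, put $w=w(r)=\min\{r,M(r)^{-1/2}\}$. There are constants $c_1,C_1>0$ such that, for all small $r$, there is a Borel set*

$$T(r)\subset\{\phi=K\}\cap B(\Sigma_0,C_1r)\cap\mathcal V_K^{C_1w}\qquad\text{with}\qquad\operatorname{vol}T(r)\ge c_1w^qr^{N-q}.$$

*Proof.* Choose an orthonormal basis in which $\Sigma_0=\sigma^2I+\operatorname{diag}(D,0)$, where $D$ is positive definite of order $K^*$. Let $G_r$ be the $K\times K$ matrix $\operatorname{diag}(D,0)+(2\sigma^2+1)rI_K$.

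Consider triples $(\tau,G,E)$, with $\tau$ real, $G$ symmetric of order $K$, and $E$ of size $K\times(n-K)$, in the Euclidean ball of radius $r$ about $(\sigma^2,G_r,0)$. This ball has dimension $1+K(K+1)/2+K(n-K)=N-q$. To each triple associate

$$\Sigma=\tau I+\begin{pmatrix}G&E\\E^T&E^TG^{-1}E\end{pmatrix}.$$

Since $G\succeq2\sigma^2rI_K$, the block matrix is positive semidefinite of rank $K$. By interlacing, its $K$th eigenvalue is at least $2\sigma^2r$. Moreover $\|E^TG^{-1}E\|\le r/(2\sigma^2)$. For small $r$ we have $0<\tau\le2\sigma^2$, and therefore

$$\Sigma\in\mathcal M_K\cap U,\qquad\theta(\Sigma)\ge r,\qquad\|\Sigma-\Sigma_0\|\le Cr .$$

The triple is a Lipschitz function of $\Sigma$, with a constant depending only on $n$. Indeed, $\tau=\lambda_n(\Sigma)$, and $(G\ E)$ consists of the first $K$ rows of $\Sigma-\tau I$.

Take the constant $A$ that corresponds to $\alpha=1/2$ in the Definition, and put $m=\lceil(A+t_0)w^{-2}\rceil$. Then $m\ge AM(\theta(\Sigma))$ for all the matrices above. By Chebyshev's inequality there is a constant $R$ such that $P_\Sigma(\|S_m-\Sigma\|>Rw)\le1/4$. Hence

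$$P_\Sigma\big\{S_m\in\{\phi=K\}\cap B(\Sigma,Rw)\big\}\ge1/4 .$$

The density of $S_m$ is at most $Cm^{N/2}\le Cw^{-N}$, so this intersection has volume at least $cw^N$.

By the Lipschitz property, we can choose at least $c(r/w)^{N-q}$ of the matrices $\Sigma$ at mutual distances greater than $2Rw$. The corresponding intersections are disjoint, and their union is the required set $T(r)$. ∎

All probabilities in the rest of this subsection are taken under $\Sigma_0$. If $r^{-2}\le t\le2r^{-2}$ and $r$ is small, Lemmas 1 and 3 give

$$P\{S_t\in T(r)\}\ge c\,t^{N/2}w^qr^{N-q}\ge c\,(w/r)^q.\tag{5}$$

Taking $r=t^{-1/2}$ proves part (a).

For part (b), let $j$ be large and put

$$w_j=w(r_j),\qquad \varepsilon_j=4^jw_j,\qquad \mu_j=4^j(w_j/r_j)^q,$$

$$I_j=\{t:4^j\le t<2\cdot4^j\},\qquad X_j=\sum_{t\in I_j}\mathbf 1\{S_t\in T(r_j)\}.$$

By (5), $EX_j\ge c\mu_j$.

*Second moments.* Let $t'\in I_j$ and $u=t'-t\ge t_0$. Since $\mathcal V_K$ is a cone, $S_{t'}\in T(r_j)$ implies $t'S_{t'}\in\mathcal V_K^{2C_1\varepsilon_j}$. The increment $t'S_{t'}-tS_t$ is independent of $\mathcal F_t$ and is distributed as $uS_u$. Thus (4), with $H=tS_t$, yields

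$$P\{S_{t'}\in T(r_j)\mid\mathcal F_t\}\le C\min\{1,(\varepsilon_j/\sqrt u)^q\}.\tag{6}$$

Sum over $0\le u<4^j$, bounding the terms with $u<t_0$ by one. This gives

$$EX_j^2\le C\gamma_j\,EX_j,\qquad\gamma_j=\begin{cases}1+\varepsilon_j^2,&q>2,\\1+j\varepsilon_j^2,&q=2.\end{cases}$$

If $i<j$, $t\in I_i$ and $t'\in I_j$, then $u\ge4^j/2$, so the right side of (6) is at most $C(w_j/r_j)^q$. Therefore

$$E(X_iX_j)\le C\mu_j\,EX_i\le C\,EX_i\,EX_j .$$

*Divergence.* We claim that $\sum_j\mu_j/\gamma_j=\infty$.

Suppose first that $q>2$. Since $M$ is monotone, $J_K(M)=\infty$ implies $\sum_j(w_j/r_j)^{q-2}=\infty$. Indices with $\varepsilon_j<1$ satisfy $w_j/r_j<r_j$, so they contribute a finite amount to this sum. For the other indices,

$$\frac{\mu_j}{\gamma_j}\ge\frac{\mu_j}{2\varepsilon_j^2}=\frac12(w_j/r_j)^{q-2},$$

and the claim follows.

Suppose now that $q=2$, and put $b_j=1/\{r_j^4M(r_j)\}$. Then $\sum_jb_j=\infty$ and $\mu_j=\varepsilon_j^2=\min(4^j,b_j)$. Hence $\mu_j/\gamma_j\ge\frac12\min(b_j,1/j)$. By assumption $b_j$ is eventually monotone. If it is nondecreasing, the claim is immediate. If it is nonincreasing, Cauchy condensation gives $\sum_i2^ib_{2^i}=\infty$, and hence $\sum_i\min(2^ib_{2^i},1)=\infty$. A second use of condensation gives $\sum_j\min(b_j,1/j)=\infty$.

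*Conclusion.* Given a large $j_0$, choose $j_1$ so that $Y=\sum_{j=j_0}^{j_1}X_j/\gamma_j$ has $EY\ge1$. The moment bounds give

$$EY^2\le C\,EY+C(EY)^2\le2C(EY)^2 .$$

By the Cauchy–Schwarz inequality, $P(Y>0)\ge1/(2C)$, and this bound does not depend on $j_0$. So $\phi(S_t)=K$ infinitely often with positive probability. This event is invariant under finite permutations of the $y_j$. By the Hewitt–Savage zero–one law [12], its probability is one. ∎

### A.3 Proof of Proposition 2

Let $Q=\{\phi=n-1\}$, and suppose that $\mathbb S_+\setminus Q$ has positive volume. Almost every point $\Sigma$ of this set lies in $\mathcal M_{n-1}$ and is a Lebesgue density point of the set. At such a point, Chebyshev's inequality and Lemma 1 give, for each fixed $R$,

$$P_\Sigma(S_m\in Q)\le C/R^2+Cm^{N/2}\operatorname{vol}\{Q\cap B(\Sigma,R/\sqrt m)\}=C/R^2+o(1).$$

Thus $P_\Sigma(S_m\in Q)\to0$ on a set of $\Sigma$ of positive volume, contrary to the hypothesis. Hence $\mathbb S_+\setminus Q$ is a null set. The conclusion follows because $S_m$ has a density for $m\ge n$. ∎

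### A.4 Proof of Proposition 3

Overestimation will force $S_t$ into a thin region with its tip at $\Sigma$. The next lemma controls visits to that region.

**Lemma 4.** *Let $1\le K\le n-2$, $\Sigma\in\mathbb S_+$ and $C_0\ge1$, and let $M$ be a budget. Define*

$$\Theta=\big\{S\ne\Sigma:\ \operatorname{dist}(S,\mathcal V_K)\le C_0\,M(C_0\|S-\Sigma\|)^{-1/2}\big\}.$$

*(i) If $M(r)=\max(1,r^{-\beta})$ with $\beta\ge2$, then $P_\Sigma(S_t\in\Theta)\le Ct^{-(\beta-2)q/4}$.*

*(ii) If $J_K(M)<\infty$, then $P_\Sigma$-almost surely $S_t\in\Theta$ for only finitely many $t$.*

*Proof.* For $j\ge0$, put $w_j=C_0M(C_0r_j)^{-1/2}$ and

$$T_j=\{S\in\mathcal V_K^{w_j}:r_j/2<\|S-\Sigma\|\le r_j\},\qquad T_j^+=\{S\in\mathcal V_K^{2w_j}:r_j/4\le\|S-\Sigma\|\le2r_j\}.$$

The sets $T_j$ cover $\Theta\cap B(\Sigma,1)$. For $t\ge t_0$, Lemma 1 and (3) give

$$P(S_t\in T_j^+)\le C(w_j/r_j)^q\,(r_j\sqrt t)^Ne^{-ar_j\sqrt t/4}.\tag{7}$$

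In case (i),

$$(w_j/r_j)^q\le Ct^{-(\beta-2)q/4}(r_j\sqrt t)^{(\beta-2)q/2}.$$

For any $p>0$, the sum over $j$ of $(r_j\sqrt t)^pe^{-ar_j\sqrt t/4}$ is bounded uniformly in $t$. Summing (7) over $j$ proves (i), since $P(\|S_t-\Sigma\|>1)$ decays faster than any power of $t$.

In case (ii), monotonicity of $M$ gives

$$\sum_j(w_j/r_j)^{q-2}<\infty\quad(q>2),\qquad\sum_jw_j^2/r_j^4<\infty\quad(q=2).\tag{8}$$

In particular $w_j\le r_j/4$ for large $j$. Since $S_t\to\Sigma$ almost surely, infinitely many visits to $\Theta$ would entail visits to infinitely many $T_j$. By the Borel–Cantelli lemma, it suffices to bound the probability of ever visiting $T_j$ after time $t_0$ by a constant times the $j$th term in (8).

Fix a large $j$ and drop the subscript. Summing (7) over $t$, and using $N\ge6$, gives

$$\sum_{t\ge t_0}P(S_t\in T^+)\le Cr^{-2}(w/r)^q,\qquad\sum_{t\ge t_0}t^{-2}P(S_t\in T^+)\le Cr^2(w/r)^q.$$

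The first bound settles the case $q=2$.

For $q>2$, consider the weighted number of visits

$$Z=\sum_{t\ge t_0}(t^{-2}+r^4)\,\mathbf 1\{S_t\in T^+\},\qquad EZ\le Cr^2(w/r)^q.$$

Let $\tau$ be the first $t\ge t_0$ with $S_t\in T$. On $\{\tau<\infty\}$ put $\ell=\eta\min(\tau^2w^2,\tau w/r)$, where $\eta\in(0,1/2)$ is a small constant. Then $\ell\le\tau$. For an integer $0\le u\le\ell$,

$$S_{\tau+u}-S_\tau=\frac u{\tau+u}(\Sigma-S_\tau)+\frac1{\tau+u}\sum_{i=\tau+1}^{\tau+u}(y_iy_i^T-\Sigma).$$

The first term has norm at most $\eta w$. Given $\mathcal F_\tau$, the second has mean squared norm at most $Cu/\tau^2\le C\eta w^2$. For small $\eta$, therefore, $\|S_{\tau+u}-S_\tau\|\le w$ with conditional probability at least $1/2$. On that event $S_{\tau+u}\in T^+$.

There are at least $\ell$ such integers $u$, and each has weight at least $(\tau^{-2}+r^4)/4$. Using $\tau^{-1}+r^4\tau\ge2r^2$, we obtain on $\{\tau<\infty\}$

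$$E(Z\mid\mathcal F_\tau)\ge\frac\ell8(\tau^{-2}+r^4)\ge\frac\eta8\min(w^2,2rw)=\frac\eta8w^2 .$$

Hence $P(\tau<\infty)\le C\,EZ/w^2\le C(w/r)^{q-2}$, as required. ∎

Say that $K$ *passes* at $S$ if it belongs to the set in (1).

*Strong consistency.* Let $\Sigma\in\mathcal M_{K^*}$ with $K^*\le L$, so that $S_m\to\Sigma$ almost surely. If $K^*\ge1$, then $s_{K^*}(S_m)\to0$ and $s_{K^*-1}(S_m)\to\theta(\Sigma)>0$. So $K^*$ eventually passes.

For $K>K^*$ and $S$ near $\Sigma$, we have $s_{K-1}(S)\le C\|S-\Sigma\|$. If $K$ passes at $S$, then (2) gives

$$\operatorname{dist}(S,\mathcal V_K)\le C\,M_K(2C\|S-\Sigma\|)^{-1/2}.$$

Thus $S\in\Theta$ for a suitable $C_0$. By Lemma 4(ii), this happens for only finitely many $S_m$.

*Resolution.* Monotonicity of $M_k$ and finiteness of $J_k(M_k)$ imply that $r^2M_k(r)\to\infty$ as $r\to0$. In particular $\inf_rr^2M_k(r)>0$.

Let $U\subset\mathbb S_+$ be compact, let $\Sigma\in\mathcal M_K\cap U$ and $\theta=\theta(\Sigma)$, and let $m\ge AM_K(\theta)$. Then $m\ge A$ and $m\theta^2\ge cA$. Given $\alpha$, there is $R$ such that, for large $A$, the following holds with probability at least $1-\alpha/2$. The matrix $S_m$ lies in a fixed compact subset of $\mathbb S_+$, and

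$$\max_k|s_k(S_m)-s_k(\Sigma)|\le R/\sqrt m .$$

On this event, for large $A$, we have $s_{K-1}(S_m)\ge\theta/2$ and $s_K(S_m)^2M_K(\theta)\le R^2/A\le1$. So $K$ passes.

On the same event, a value $k>K$ has $s_{k-1}(S_m)\le R/\sqrt m$. It can therefore pass only if

$$s_k(S_m)\le M_k(2R/\sqrt m)^{-1/2}=o(m^{-1/2}).$$

By (2) and (4) with $H=0$, this has probability $o(1)$, uniformly over $U$. Taking $A$ large completes the proof of (a).

*Part (b).* Finiteness of $J_K(M_K)$ forces $\beta>2$. The lower bound follows from part (a) and Proposition 1(a). The upper bound follows from Lemma 4(i), because near $\Sigma$ the value $K$ passes only inside $\Theta$. ∎

### A.5 Proof of Proposition 4

We first show that the vote is, up to a bounded term, a logarithmic ratio of eigenvalue spreads.

**Lemma 5.** *Let $\mathcal C\subset\mathbb S_+$ be compact and contain no multiple of $I$. For all $S\in\mathcal C$ with distinct eigenvalues and all $1\le K\le n-2$,*

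$$\big|v_K-2\log(s_{K-1}/s_K)\big|\le C .$$

*Proof.* After rescaling to trace $n$, we have $c\le\hat\sigma_K^2\le1-c$ on $\mathcal C$ for all $K\ge1$. For $2\le K\le n-1$,

$$F_{K-1}(0)-F_K(0)=(n-K+1)\log\hat\sigma_{K-1}^2-\log\lambda_K-(n-K)\log\hat\sigma_K^2 .$$

Here $\hat\sigma^2_{K-1}$ is the mean of $\lambda_K$ and $\hat\sigma_K^2$ with weights $1$ and $n-K$. By strong concavity and smoothness of the logarithm on compact intervals, the difference is of exact order $(\lambda_K-\hat\sigma_K^2)^2$. Moreover,

$$\frac{\lambda_K-\lambda_n}{n-K}\le\lambda_K-\hat\sigma_K^2\le\lambda_K-\lambda_n,$$

so the difference is of exact order $s_{K-1}^2$.

Differentiation gives $F_K'(\delta)=-K\log\tilde\sigma_K^2(\delta)$. Therefore

$$F_K'(0)-F_{K-1}'(0)=-\log\hat\sigma_K^2+(K-1)\log(\hat\sigma_{K-1}^2/\hat\sigma_K^2)\in[c,C].$$

By uniform continuity there is $\delta_0\in(0,1)$ such that on $[0,\delta_0]$ all $K$ are admissible and these derivative differences stay between two positive constants. Consequently there are constants $0<a_1<a_2$ such that, for $\delta\le\delta_0$ and $2\le K\le n-1$,

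$$F_K<F_{K-1}\ \text{ if }\delta<a_1s_{K-1}^2,\qquad F_K>F_{K-1}\ \text{ if }\delta>a_2s_{K-1}^2 .$$

Since $s_0$ is bounded above and away from zero on $\mathcal C$, we may also require $a_1s_0^2\le\delta_0\le a_2s_0^2$.

The sequence $s_k$ is decreasing. Hence $K$ wins throughout $(a_2s_K^2,\,a_1s_{K-1}^2)$, whenever this interval is nonempty. Within $(0,\delta_0]$ it can win only on $[a_1s_K^2,\,a_2s_{K-1}^2]$. The remaining range $[\delta_0,n]$ has bounded logarithmic length, and the lemma follows. ∎

Since $K^*\ge1$, Lemma 5 applies on a compact neighbourhood of $\Sigma_0$. Let $U$ be a compact neighbourhood of $\Sigma_0$ contained in its interior. The eigenvalues of $S_m$ are almost surely distinct.

*Part (a).* Fix $\alpha$. By Chebyshev's inequality, (2) and (4), there is $R$ such that, for all $\Sigma\in U$ and all large $m$, with probability at least $1-\alpha$,

$$\|S_m-\Sigma\|\le R/\sqrt m\quad\text{and}\quad s_{n-2}(S_m)\ge1/(R\sqrt m).$$

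Suppose that $\Sigma\in\mathcal M_K\cap U$, and that $m\theta^2$ is large, where $\theta=\theta(\Sigma)$. On this event, $s_{K-1}(S_m)\asymp\theta$, and $s_k(S_m)\asymp m^{-1/2}$ for $K\le k\le n-2$. Lemma 5 then gives

$$v_K=\log(m\theta^2)+O(1),\qquad v_k=O(1)\ \ (K<k\le L),\qquad v_k\le\log\theta^{-2}+O(1)\ \ (k<K).\tag{9}$$

The $O(1)$ terms depend on $\alpha$ but not on $m$ or $\Sigma$. Recall that $\theta$ is bounded on $U$. If $m\ge A\max(1,\theta^{-4})$ with $A$ large, then $v_K$ is the largest vote. This proves the first assertion.

For the second assertion, let $K>K^*$, and suppose that $\phi_L$ resolves $K$ near $\Sigma_0$ with a budget $M$ such that $r^4M(r)\to0$ along some sequence $r\to0$. Obtain $\Sigma_r\in\mathcal M_K$ from $\Sigma_0$ by multiplying $K-K^*$ of its smallest eigenvalues by $1+r$. Let $A$ correspond to $\alpha=1/4$, and take $m=\lceil\max\{AM(r),r^{-3}\}\rceil$. Along the sequence, $mr^2\to\infty$ and $mr^4\to0$.

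With probability at least $3/4$ under $\Sigma_r$, (9) holds with $\theta=r$, while $s_{K^*}(S_m)\le2r$ and $s_{K^*-1}(S_m)\ge c$. On this event,

$$v_{K^*}-v_K\ge-\log(mr^4)-O(1)>0$$

for small $r$. So $K$ is selected with probability at most $1/4$, a contradiction.

*Parts (b) and (d).* For $S$ near $\Sigma_0$, Lemma 5 gives $v_{K^*}\ge-2\log s_{K^*}-C$, while $v_k\le C$ for $k<K^*$. Hence $\phi_L(S)\ge K^*$ on a neighbourhood of $\Sigma_0$.

If $\phi_L(S)=K>K^*$ there, then $v_K\ge v_{K^*}$, so $s_{K-1}/s_K\ge c/s_{K^*}$. It follows that

$$s_K\le Cs_{K^*}^2\le C\|S-\Sigma_0\|^2 .$$

By (2), $S$ lies in the set $\Theta$ of Lemma 4 with $M(r)=\max(1,r^{-4})$.

Lemma 4(i) with $\beta=4$ gives the upper bound in (b). The lower bound follows from part (a) and Proposition 1(a). If $K\le n-3$, then

$$J_K(M)=\int_0^1r^{q_K-3}\,dr<\infty,$$

so Lemma 4(ii) proves (d).

*Part (c).* By part (a), $\phi_{n-2}$ resolves $n-2$ near $\Sigma_0$ with budget $M(r)=\max(1,r^{-4})$. For this budget, $r^4M(r)$ is constant near $0$ and $J_{n-2}(M)=\infty$. Proposition 1(b) applies. ∎
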